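# Max-Affine Regression in Quasi-Polynomial Time by Signed Trimming

Claude

*Autonomous unpublished manuscript*

## Abstract

In max-affine regression, the response is the largest of $k$ unknown affine functions of a feature vector in $\mathbb R^d$. Even for Gaussian features and exact responses, the general recovery algorithms known to us take time exponential in $k$. We give a quasi-polynomial algorithm. It recovers exactly every piece that is active with probability at least $\alpha$, in time $\mathrm{poly}(d)\,(k/\alpha)^{O(\log(1/\alpha))}$. It needs no initialization and no rank condition, and the separation between pieces enters only through its logarithm. Following Shen and Sanghavi's approach to mixed linear regression, we treat one piece at a time and retain a fraction of the samples smaller than that piece. We show that when samples are ranked by signed residual, the retained set has a large Fourier coefficient in the direction of the current error. The method also solves linear regression with a $1-\alpha$ fraction of one-sided outliers in time $(d/\alpha)^{O(\log(1/\alpha))}$, and a statistical query lower bound matches this exponent.

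## 1 Introduction

A basic way to fit a convex function to data is to write it as a maximum of affine functions. **Max-affine regression** (MAR) asks for these functions, given samples of
$$y=\max_{j\in[k]}\ \langle\theta_j,x\rangle+b_j .$$
It includes real phase retrieval and the reconstruction of a polytope from random values of its support function. Several methods converge quickly from a good starting point. The guarantees for finding such a point rely on a search in the span of the $\theta_j$, whose cost is exponential in $k$. The problem we address is whether this cost can be avoided.

We start from an idea that Shen and Sanghavi [27] developed for mixed linear regression. Their **iterative least trimmed squares (ILTS)** retains the fraction $\tau$ of samples with the smallest squared residuals, refits on them, and repeats. By taking $\tau$ below the weight of one component, it recovers **that component alone**, with no model for the other samples. Its guarantee is local, and its global version also uses a net of exponential size.

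A piece of a max-affine function has a property that a mixture component lacks: no sample lies below it. This suggests ranking by the *signed* residual. Given a current slope $\theta$, we retain
$$E=\{(x,y):\ y-\langle\theta,x\rangle\le q\},\qquad q=\text{the $\tau$-quantile of }y-\langle\theta,x\rangle .$$
We call this **signed trimming**. Suppose $\tau$ is below the mass of piece $j$. Then the retained features lie in a halfspace with normal $\theta_j-\theta$ and controlled offset, however far $\theta$ is from $\theta_j$.

Most retained samples may come from other pieces, so a least squares refit need not help. However, a distribution on a half-line cannot have a rapidly decaying characteristic function. Hence $E$ has a large Fourier coefficient at a multiple of $\theta_j-\theta$. Locating the large coefficients gives a short list of updates, one of which halves the error.

**Main contributions and outline:**

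- **Section 3** describes MAR and a more general model of one-sided outliers.
- **Theorem 4** in **Section 4** shows that signed trimming creates a large Fourier coefficient. **Theorem 7** turns this into a step that halves the error at any scale.
- **Theorem 8** in **Section 5** solves regression with one-sided outliers in quasi-polynomial time. **Proposition 13** shows that its exponent is optimal for statistical query (SQ) algorithms, up to a constant factor.
- Our main result, **Theorem 9**, gives exact recovery for MAR. If every piece has mass at least $1/\mathrm{poly}(k)$, all parameters are found in time $\mathrm{poly}(d)\,k^{O(\log k)}$. With no assumption on the masses, **Corollary 10** outputs a function equal to the target with probability $1-\varepsilon$.

## 2 Related Work

**Max-affine regression.** Magnani and Boyd [24] proposed alternating minimization. Ghosh, Pananjady, Guntuboyina and Ramchandran [16] proved its local convergence for Gaussian features, and initialized it by a spectral step followed by random search. First-order methods [20] and convex programs [19] also require a starting point. Regression with self-selection [5] places noise inside the maximum, and the algorithms for it [15, 17] are again exponential in $k$. So are the learners for general Lipschitz piecewise linear or homogeneous functions [3, 8]. Sublevel sets can be learned to error $\varepsilon$ in time $d^{\log k\cdot\mathrm{poly}(1/\varepsilon)}$ [21], but resolving a piece of mass $1/k$ requires $\varepsilon<1/k$.

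| | setting | goal | time |
|---|---|---|---|
| [16] | additive noise, geometric conditions | parameters | exponential in $k$ |
| [15] | no intercepts, noise, geometric conditions | parameters to error $\varepsilon$ | $\mathrm{poly}(d,k,1/\varepsilon)+(\log k/\varepsilon)^{O(k)}$ |
| [17] | self-selection, geometric conditions | parameters to error $\varepsilon$ | $\mathrm{poly}(d,k,1/\varepsilon)+k^{O(k)}$ |
| [3] | Lipschitz piecewise linear, exact responses | squared error $\varepsilon$ | $\mathrm{poly}(d)\,e^{\mathrm{poly}(k/\varepsilon)}$ |
| Theorem 9 | exact responses, masses $\ge1/\mathrm{poly}(k)$ | exact parameters | $\mathrm{poly}(d)\,k^{O(\log k)}$ |
| Corollary 10 | exact responses | disagreement probability $\varepsilon$ | $\mathrm{poly}(d)\,(k/\varepsilon)^{O(\log(k/\varepsilon))}$ |

*Table 1: Global guarantees for Gaussian features, with conditioning parameters omitted. The first three results are consistent under noise. Under noise, our error is proportional to the noise level.*

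**Mixtures and sums.** Mixed linear regression admits sub-exponential [4], quasi-polynomial [9] and recently polynomial [31] algorithms. The first of these uses the Fourier transform of the scalar residual to guide a descent. In that model the component is drawn independently of $x$, whereas in MAR it is a function of $x$. Positive sums of ReLUs can now be learned in polynomial time [7, 30]. A maximum of affine functions is in general not such a sum.

**Robust regression.** Trimmed squares go back to Rousseeuw [26]. With an $\alpha$ fraction of inliers and arbitrary outliers, regression takes time $d^{\mathrm{poly}(1/\alpha)}$ [18, 25], and there is an SQ lower bound of the same form [11]. We show that the exponent drops to $\Theta(\log(1/\alpha))$ when the features are clean and the outliers lie on one side.

**Borrowed tools.** Sampling from a squared Fourier transform is familiar from quantum learning [1]. Lemma 12 is a variant of known results on list-decodable mean estimation [13, 23], and we prove it with the filter on pairwise differences from [10]. Reducing the dimension of a convex set by PCA is due to Vempala [28]. Our analysis of that step uses approximate integration by parts, as in [6]. The lower bound follows the framework of [12, 14].

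## 3 Problem Setup and Preliminaries

Throughout, $x\sim\gamma=\mathcal N(0,I_d)$ and samples are independent. We count real arithmetic operations. We allow Gaussian and uniform random draws, and symmetric eigendecomposition at cubic cost. The letters $C,c$ and the $O(\cdot)$ notation denote absolute constants.

**(MAR):** The response is
$$y=F(x)=\max_{j\in[k]}\ell_j(x),\qquad \ell_j(x)=\langle\theta_j,x\rangle+b_j .$$
The **mass** of piece $j$ is $\pi_j=\Pr[F(x)=\ell_j(x)]$. Deleting duplicates and pieces of mass zero does not change $F$. We therefore assume that all masses are positive and all slopes are distinct.

Our **objective** is to find every $\ell_j$ with $\pi_j\ge\alpha$, for a given $\alpha\in(0,1/2]$.

### 3.1 Preliminaries

The first definition only fixes the numerical precision.

**Definition 1 (separation).** An instance of MAR is $(R,Q)$-separated, with $0<Q\le1$, if $\|\theta_j\|\le R$ and $\|\theta_j-\theta_l\|\ge QR$ for all $j\ne l$.

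If the slopes have $B$-bit rational entries, we may take $\log(1/Q)=O(B+\log d)$. The next definition records what we use about a single piece.

**Definition 2 (floor).** Let $(x,y)$ have any joint law with $x\sim\gamma$ and $y\in\mathbb R\cup\{+\infty\}$. An affine function $\ell^\star(x)=\langle\theta^\star,x\rangle+b^\star$ is an **$(\alpha,\zeta)$-floor** if
$$\Pr[\,|y-\ell^\star(x)|\le\zeta\,]\ge\alpha\qquad\text{and}\qquad\Pr[\,y<\ell^\star(x)-\zeta\,]\le\alpha^{C_0}.$$

The absolute constant $C_0$ is fixed below. Which samples lie above the floor, and by how much, may depend on $x$ arbitrarily. In MAR, each piece of mass at least $\alpha$ is an $(\alpha,0)$-floor.

**Definition 3 (heavy frequency).** For an event $E$, let $\widehat E(\xi)=\mathbb E[\mathbf 1_E\,e^{i\langle\xi,x\rangle}]$. A vector $\xi$ is **$\delta$-heavy** for $E$ if $|\widehat E(\xi)|\ge\delta$.

With $C_1$ the absolute constant of Lemma 5, we set
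$$K=256(C_1+2)^2,\quad C_0=160K,\quad t=\sqrt{2\log(16/\alpha)},\quad \Lambda=2Kt,\quad \delta=e^{-16Kt^2}.\tag{1}$$
Then $2\le t\le2/\alpha$, $\delta\ge\alpha^{C_0}$ and $\Lambda\le1/\delta$. A standard normal $g$ satisfies $\Pr[|g|>t]\le\alpha/8$.

## 4 Signed Trimming and One-Step Analysis

**Algorithm 1: SignedTrim$(\theta,\rho)$ (for halving the error)**

1. Draw $n_0=\lceil C/\alpha\rceil$ samples. Let $q$ be the $\lceil\alpha n_0/2\rceil$-th smallest value of $y_i-\langle\theta,x_i\rangle$. Put $E=\{y-\langle\theta,x\rangle\le q\}$.
2. For MAR with $k<d$, estimate the covariance of $x$ given $E$ from $d\alpha^{-C}$ fresh samples, and let $W$ be the span of its $k$ lowest eigenvectors. Otherwise let $W=\mathbb R^d$.
3. Run the procedure of Lemma 5 on fresh pairs $(P_Wx,\mathbf 1_E)$, where $P_W$ is the orthogonal projection. Call the resulting list $\Xi$.
4. **Output** all vectors $\theta+\rho\,\xi/\lambda'$ with $\xi\in\Xi$ and $\lambda'\in\{Kt(1+i/4):0\le i\le4\}$.

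The input $\rho$ is an upper bound on the current error and need not be small. We first describe the retained set, and then show how to use it. All proofs are in the Appendix.

**Theorem 4 (trimming creates a heavy frequency).** Let $\ell^\star$ be an $(\alpha,\zeta)$-floor, with $\|\theta^\star-\theta\|\le\rho$ and $\zeta\le\rho$. Suppose that $E=\{y-\langle\theta,x\rangle\le q\}$ satisfies
$$q\le b^\star+\zeta+\rho t\qquad\text{and}\qquad\Pr[E]\ge\alpha/4.\tag{2}$$
Then $\lambda(\theta^\star-\theta)/\rho$ is $2\delta$-heavy for $E$, for some $\lambda\in[Kt,2Kt]$.

Step 1 achieves the first condition in (2) because it retains a smaller fraction of the samples than the floor contains. The next lemma locates heavy frequencies.

**Lemma 5 (locating heavy frequencies).** There is an absolute constant $C_1$ such that the following holds for all $\delta\in(0,1/2]$ and $\Lambda\in[1,1/\delta]$. Given samples $(x,\mathbf 1_E)$ with $x\sim\mathcal N(0,I_D)$, a procedure outputs $O(\delta^{-2})$ vectors, using $(D+1)^{O(\Lambda^2+\log(1/\delta))}$ samples and time. For each fixed $\delta$-heavy $\xi$ with $\|\xi\|\le\Lambda$, with probability at least $0.9$ some output is within $C_1\sqrt{\log(1/\delta)}$ of $\xi$.

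In MAR the retained set is convex. Its covariance then shows where heavy frequencies can lie.

**Lemma 6 (convex sets).** Let $E\subset\mathbb R^d$ be convex with $\gamma(E)>0$. Suppose that $\mathrm{Var}(\langle e,x\rangle\mid E)\ge1-\omega$ for every unit vector $e\perp W$. Then for all $\xi$,
$$|\widehat E(\xi)|\le e^{-\|\xi-P_W\xi\|^2/2}\,|\widehat E(P_W\xi)|+\sqrt\omega\,\|\xi\|^2 .$$

Combining the two lemmas with Theorem 4 gives the one-step guarantee.

**Theorem 7 (one step).** Let $\ell^\star$ be an $(\alpha,\zeta)$-floor, with $\|\theta^\star-\theta\|\le\rho$ and $\zeta\le\rho$. With probability at least $3/4$, some output $\theta'$ of Algorithm 1 satisfies
$$\|\theta'-\theta^\star\|\le\rho/2 .$$
On every input, the algorithm outputs $\alpha^{-O(1)}$ vectors and uses $(d+1)^{O(\log(1/\alpha))}$ samples and time. For MAR it uses $d\,(k+1)^{O(\log(1/\alpha))}$ samples and $d^3(k+1)^{O(\log(1/\alpha))}$ time.

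**Discussion.**

- *Why the error shrinks.* At frequency $\lambda$, one-sidedness gives a coefficient of size $e^{-O(\lambda t)}$. Lemma 5 locates it to accuracy $O(\sqrt{\lambda t})$. This is a small fraction of $\lambda$ once $\lambda$ is a large multiple of $t$.
- *No basin of attraction.* The iterate may be much closer to other pieces than to the target.
- *Where convexity is used.* It serves only to replace $d$ by $k$ in the quasi-polynomial factor.

## 5 Global Signed Trimming and Its Analysis

Repeated use of Algorithm 1 multiplies the length of the list. We control this by pruning after every $J$ steps. Pruning loses a factor $O(\alpha^{-3})$ in accuracy, which the $J$ halvings pay for.

**Algorithm 2: Global-SignedTrim (for recovering all floors)**

**Input:** norm bound $R$, accuracy $\varepsilon\le R/2$, failure probability $\eta$.

Set $H=\lceil\log_2(R/\varepsilon)\rceil$, $J=\lceil\log_2(512/\alpha^3)\rceil$, $R_h=2^{-h}R$ and $\mathcal L=\{0\}$. For $h=1,\dots,H$:

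1. *Expand.* Start with an empty pool, and do the following $\lceil(4/3)^J\log(2H/\eta)\rceil$ times. Take a copy of $\mathcal L$. For $i=0,\dots,J-1$, replace each vector $\theta$ in the copy by the outputs of SignedTrim$(\theta,2^{-i}R_{h-1})$. Add the final vectors to the pool.
2. *Test.* Put $\rho=2^{-J}R_{h-1}$ and draw $n_1=\lceil C\alpha^{-4}(d+\log(2H/\eta))\rceil$ samples. For each $\theta$ in the pool, find by sorting a set $S_\theta$ of $\lceil\alpha n_1/2\rceil$ samples whose residuals $y_i-\langle\theta,x_i\rangle$ lie in an interval of length $4\rho t$. Discard $\theta$ if there is none.
3. *Prune.* Scan the remaining vectors. Keep $\theta$ if $|S_\theta\cap S_{\theta'}|\le\alpha^2n_1/16$ for every $\theta'$ already kept. The kept vectors form the new $\mathcal L$.

**Return** $\mathcal L$.

**Theorem 8 (one-sided outliers).** Algorithm 2 returns at most $4/\alpha$ vectors, using
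$$(d/\alpha)^{O(\log(1/\alpha))}\,H\log(2H/\eta)$$
samples and time. Fix an $(\alpha,\zeta)$-floor with $\|\theta^\star\|\le R$ and $\zeta\le\alpha^3\varepsilon/1024$. With probability at least $1-\eta$, some returned vector is within $\varepsilon$ of $\theta^\star$.

For MAR, we follow Algorithm 2 with one round of ILTS, which makes the estimates exact.

**Theorem 9 (max-affine regression).** Consider an $(R,Q)$-separated instance of MAR. Given $k,R,Q$ and $\alpha$, an algorithm returns, with probability at least $0.98$, a subset of $\{\ell_1,\dots,\ell_k\}$ that contains every piece of mass at least $\alpha$. It uses $dM$ samples and $d^3M$ time, where
$$M=(k/\alpha)^{O(\log(1/\alpha))}\log^2(2d/Q).$$

**Corollary 10 (arbitrary masses).** For $\varepsilon\in(0,1/2]$, with probability at least $0.98$ one obtains a maximum $\widetilde F$ of at most $k$ affine functions with $\Pr[\widetilde F(x)\ne F(x)]\le\varepsilon$. The costs are those of Theorem 9 with $M=(k/\varepsilon)^{O(\log(k/\varepsilon))}\log^2(2d/Q)$.

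**Noisy responses.** Suppose $y=F(x)+w$, where $\Pr[|w|>s]\le2e^{-s^2/2\sigma^2}$ and $w$ may depend on $x$. Take $\zeta=C\sigma\sqrt{\log(1/\alpha)}$, so that $\Pr[|w|>\zeta]\le\alpha^{C_0}$. Every piece of mass at least $2\alpha$ is then an $(\alpha,\zeta)$-floor. Theorem 8 finds its slope to accuracy $O(\sigma\alpha^{-3}\sqrt{\log(1/\alpha)})$.

## 6 Discussion

A trimmed set is usually treated as a cleaner copy of the data. Here it may contain almost no samples from the target, and the useful information is the region it avoids. Using that information removes the exponential search from max-affine regression with exact responses.

We do not obtain polynomial time, and our sample size is also quasi-polynomial. By Proposition 13, a polynomial SQ algorithm for MAR would have to use more than the floor property. We also leave open whether consistent estimation at a fixed noise level is possible in quasi-polynomial time.

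## A Supporting Lemmas

The following two lemmas are proved in Appendix E.

**Lemma 11.** Let $Z\ge0$ have finite mean, and let $L>0$. Then $|\mathbb Ee^{i\lambda Z}|\ge e^{-5L\,\mathbb EZ}$ for some $\lambda\in[L,2L]$.

**Lemma 12.** Let $\beta\in(0,1/2]$ and $\mu\in\mathbb R^D$. Let $\nu$ be a distribution within total variation distance $1-\beta$ of $\mathcal N(\mu,I_D)$. Suppose $\mathbb E_\nu\langle X-\mu,u\rangle^4\le\beta^{-2}$ for every unit vector $u$. Given $\beta$ and samples from $\nu$, a procedure outputs $O(1/\beta)$ vectors in time $(D+1)^{O(\log(1/\beta))}$. With probability at least $0.95$, one of them is within $O(\sqrt{\log(1/\beta)})$ of $\mu$.

We write $H_a$ for the orthonormal Hermite polynomials, indexed by multi-indices $a$. In $D$ variables, at most $(D+1)^m$ of them have degree at most $m$. We use the standard facts
$$\sum_a\frac{w^aH_a(x)}{\sqrt{a!}}=e^{w^\top x-w^\top w/2}\quad(w\in\mathbb C^D),\qquad \mathbb EH_a^4\le9^{|a|}.\tag{3}$$

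## B A Lower Bound for One-Sided Outliers

An SQ algorithm with tolerance $\tau$ submits functions $\psi(x,y)\in[-1,1]$. For each one it receives a number within $\tau$ of $\mathbb E\psi$.

**Proposition 13.** There are $c,\alpha_0>0$ with the following property. Fix $\alpha\le\alpha_0$, let $d$ be sufficiently large, and put $\zeta=e^{-d^{1/4}}$. Consider an SQ algorithm that outputs at most $e^{c\sqrt d}$ vectors. Suppose that for every distribution and every $(\alpha,\zeta)$-floor of it with $\|\theta^\star\|=1$, some output is within $1/2$ of $\theta^\star$ with probability at least $2/3$. Then the algorithm makes at least $e^{c\sqrt d}$ queries or uses tolerance at most $d^{-c\log(1/\alpha)}$.

Theorem 8 covers these instances, so its exponent of $d$ matches this bound up to a constant factor. The instances are not max-affine.

## C Proofs in Section 4

### C.1 Proof of Theorem 4

Put $u=(\theta^\star-\theta)/\rho$, so that $\|u\|\le1$. Let $E'=E\cap\{y\ge\ell^\star(x)-\zeta\}$. Then $\Pr[E\setminus E']\le\delta$ and $\Pr[E']\ge\alpha/8$.

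**(I) The retained features lie in a halfspace.** On $E'$,
$$\rho\langle u,x\rangle=\ell^\star(x)-b^\star-\langle\theta,x\rangle\le q+\zeta-b^\star\le\rho(t+2).$$
So $Z=t+2-\langle u,x\rangle$ is nonnegative on $E'$.

**(II) The mean of $Z$ is small.** By Jensen's inequality,
$$\exp\big(t\,\mathbb E[-\langle u,x\rangle\mid E']\big)\le\frac{e^{t^2/2}}{\Pr[E']}\le e^{t^2}.$$
Hence $\mathbb E[Z\mid E']\le2t+2\le3t$.

**(III) A heavy frequency.** Apply Lemma 11 to the law of $Z$ given $E'$, with $L=Kt$. For the resulting $\lambda$,
$$|\widehat E(\lambda u)|\ge\frac\alpha8\,e^{-15Kt^2}-\delta\ge2\delta .$$
The last step uses $\alpha/8=2e^{-t^2/2}\ge3e^{-Kt^2}$. ∎

### C.2 Proof of Lemma 5

Let $c_a=\mathbb E[\mathbf 1_EH_a(x)]$, so that $\sum_ac_a^2\le1$. Fix a $\delta$-heavy $\xi$ with $\|\xi\|\le\Lambda$, and define
$$g_\xi(x)=e^{\langle\xi,x\rangle-\|\xi\|^2}.$$
Then $g_\xi^2$ is the density of $\mathcal N(2\xi,I)$ with respect to $\gamma$. By (3), the Hermite coefficients of $g_\xi$ are $g_a=e^{-\|\xi\|^2/2}\xi^a/\sqrt{a!}$, and those of $e^{i\langle\xi,x\rangle}$ are $i^{|a|}g_a$. Therefore
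$$\widehat E(\xi)=\sum_ai^{|a|}c_ag_a.\tag{4}$$

**(I) Estimate the transform.** The sum of $g_a^2$ over $|a|=l$ is the probability that a Poisson variable of mean $\|\xi\|^2$ equals $l$. For $m=\lceil2\Lambda^2+3\log(4/\delta)\rceil$, it follows that
$$\sum_{|a|>m}g_a^2\le e^{\Lambda^2}2^{-m}\le\delta^2/16 .$$
For $|a|\le m$, estimate $c_a$ by its empirical mean $\tilde c_a$ over $\lceil1600(D+1)^m/\delta^2\rceil$ samples. Each summand has variance at most one. By Markov's inequality, $\sum_{|a|\le m}(\tilde c_a-c_a)^2\le\delta^2/16$ with probability at least $0.99$. Assume this holds, and form the polynomial
$$p=\tfrac12\sum_{|a|\le m}i^{|a|}\tilde c_aH_a .$$
Then $\mathbb E|p|^2\le1$. By (4) and Cauchy–Schwarz, $|\mathbb E[p\,g_\xi]|\ge\delta/4$.

**(II) Its square overlaps a shifted Gaussian.** Write $|p|g_\xi=\min(|p|,g_\xi)\max(|p|,g_\xi)$. The second factor has second moment at most $2$. Cauchy–Schwarz therefore gives
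$$\mathbb E\min(|p|^2,g_\xi^2)\ge\delta^2/32 .$$
Let $\Gamma=64e^{4\Lambda^2}/\delta^2$ and $w=\min(|p|^2,\Gamma)$. Since $\mathbb Eg_\xi^4=e^{4\|\xi\|^2}$, we have $\mathbb E[g_\xi^2\mathbf 1\{g_\xi^2>\Gamma\}]\le\delta^2/64$. Hence
$$\mathbb E\min(w,g_\xi^2)\ge\delta^2/64,\qquad \delta^2/64\le\mathbb Ew\le1 .$$
Let $\nu$ have density $w/\mathbb Ew$ with respect to $\gamma$. Its total variation distance from $\mathcal N(2\xi,I)$ is at most $1-\delta^2/64$. The definition of $\nu$ does not involve $\xi$.

**(III) Locate the shift.** The density of $\nu$ is at most $\Gamma'=64\Gamma/\delta^2$. Hölder's inequality with exponent $\log\Gamma'$ gives $\mathbb E_\nu\langle X,u\rangle^4\le C\log^2\Gamma'$ for unit $u$. Since $\Lambda\le1/\delta$, we get $\mathbb E_\nu\langle X-2\xi,u\rangle^4\le C\delta^{-4}$. So Lemma 12 applies with $\mu=2\xi$ and $\beta=c\delta^2$. We output its vectors divided by two.

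To sample from $\nu$, draw $X\sim\gamma$ and accept it with probability $w(X)/\Gamma$. One sample takes at most $\Gamma'$ trials in expectation. If $N$ samples are required, we abort after $100N\Gamma'$ trials, which happens with probability at most $0.01$. The total failure probability is below $0.1$, and all costs are $(D+1)^{O(m)}$. ∎

### C.3 Proof of Lemma 6

In this proof expectations are conditional on $E$, and $\bar x$ is the conditional mean. A standard Gaussian conditioned on a convex set satisfies $\mathrm{Var}(g)\le\mathbb E\|\nabla g\|^2$ for smooth $g$ [2]. Thus the Hermitian form
$$\mathcal Q(g,h)=\mathbb E[\nabla g\cdot\nabla\bar h]-\mathrm{Cov}(g,\bar h)$$
is positive semidefinite.

If $\xi\in W$ there is nothing to prove. Otherwise write $\xi=P_W\xi+s_0e$, with $s_0>0$ and $e\perp W$ a unit vector. For $0\le s\le s_0$, put
$$g_s(x)=e^{i\langle P_W\xi+se,\,x-\bar x\rangle},\qquad \phi(s)=\mathbb Eg_s,\qquad h(x)=\langle e,x-\bar x\rangle .$$
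Direct computation gives $\mathcal Q(g_s,h)=i\,(s\phi(s)+\phi'(s))$. Also $\mathcal Q(h,h)\le\omega$ and $\mathcal Q(g_s,g_s)\le\|\xi\|^2$. By Cauchy–Schwarz,
$$\big|(e^{s^2/2}\phi(s))'\big|\le e^{s^2/2}\sqrt\omega\,\|\xi\| .$$
Integration yields $|\phi(s_0)|\le e^{-s_0^2/2}|\phi(0)|+s_0\sqrt\omega\,\|\xi\|$. Multiply by $\gamma(E)\le1$ and use $s_0\le\|\xi\|$. ∎

### C.4 Proof of Theorem 7

**(I) The quantile.** Let $r=y-\langle\theta,x\rangle$. If $|y-\ell^\star(x)|\le\zeta$ and $|\langle\theta^\star-\theta,x\rangle|\le\rho t$, then $|r-b^\star|\le\zeta+\rho t$. Therefore
$$\Pr[\,|r-b^\star|\le\zeta+\rho t\,]\ge7\alpha/8.\tag{5}$$
Let $q_0=\inf\{s:\Pr[r\le s]\ge\alpha/4\}$, so that $\Pr[r<q_0]\le\alpha/4$. By Chernoff bounds, $q_0\le q\le b^\star+\zeta+\rho t$ with probability at least $0.99$. Then (2) holds. Theorem 4 gives a $2\delta$-heavy frequency $\xi=\lambda u$, where $u=(\theta^\star-\theta)/\rho$ and $\|\xi\|\le\Lambda$.

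**(II) The subspace.** We claim that, with probability at least $0.98$,
$$P_W\xi\text{ is $\delta$-heavy}\qquad\text{and}\qquad\|\xi-P_W\xi\|\le\sqrt{2\log(1/\delta)}.\tag{6}$$
This is immediate if $W=\mathbb R^d$. In the remaining case,
$$E=\bigcap_{j\in[k]}\{x:\langle\theta_j-\theta,x\rangle\le q-b_j\}.$$
This set is convex and depends on at most $k$ directions. Its conditional covariance $\Sigma$ thus satisfies $\Sigma\preceq I$ and has at least $d-k$ eigenvalues equal to one.

Put $\omega=\delta^2/\Lambda^4=\alpha^{O(1)}$. Since $\gamma(E)\ge\alpha/4$, the conditional law has sub-Gaussian norm $O(t)$. So $O(dt^4/\omega^2)$ points of $E$ estimate $\Sigma$ to operator norm $\omega/2$ with probability $0.99$ [29]. Step 2 obtains that many points with probability $0.99$. By Weyl's inequality, $e^\top\Sigma e\ge1-\omega$ for all unit $e\perp W$. Lemma 6 now gives
$$e^{-\|\xi-P_W\xi\|^2/2}\,|\widehat E(P_W\xi)|\ge\delta .$$
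Both factors are at most one, which proves (6).

**(III) The update.** By Lemma 5 and (6), with probability at least $0.9$ some $\tilde\xi\in\Xi$ satisfies
$$\|\tilde\xi-\lambda u\|\le(C_1+2)\sqrt{\log(1/\delta)}=4(C_1+2)\sqrt K\,t=Kt/4 .$$
Choose $\lambda'$ in the grid with $|\lambda'-\lambda|\le Kt/8$. Then $\|\tilde\xi/\lambda'-u\|\le3/8$, so $\theta+\rho\tilde\xi/\lambda'$ is within $\rho/2$ of $\theta^\star$. The total failure probability is below $1/4$.

The cost bounds follow from $\Lambda^2+\log(1/\delta)=O(\log(1/\alpha))$. For MAR, Lemma 5 is run in dimension at most $k$, and step 2 takes time $d^3\alpha^{-O(1)}$. ∎

## D Proofs in Section 5

### D.1 Proof of Theorem 8

**(I) List size and cost.** Suppose pruning keeps at least $N=\lceil4/\alpha\rceil$ vectors. The sets of the first $N$ have a union of size at least
$$n_1\big(N\alpha/2-(N\alpha)^2/32\big).$$
This exceeds $n_1$, because $N\alpha\in[4,5]$. So $|\mathcal L|\le4/\alpha$ always. One expansion therefore makes $\alpha^{-O(J)}$ calls to Algorithm 1. Since $J=O(\log(1/\alpha))$, the stated cost follows.

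**(II) Expansion.** We show by induction that after round $h$, the list contains a vector within $R_h$ of $\theta^\star$. This holds for $h=0$.

Every radius used is at least $2^{-J}R_{H-1}\ge\alpha^3\varepsilon/1024\ge\zeta$, so Theorem 7 applies at each level. Given the claim for $h-1$, one expansion produces a vector $\theta$ with $\|\theta-\theta^\star\|\le\rho$ with probability at least $(3/4)^J$. The pool thus contains such a $\theta$ except with probability $\eta/(2H)$.

**(III) Pruning.** Slabs in $\mathbb R^d$ have VC dimension $O(d)$. By (5), a Chernoff bound and the VC inequality, the following two statements hold except with probability $\eta/(2H)$:

- The vector $\theta$ passes the test.
- The empirical and Gaussian measures of every slab differ by at most $\alpha^2/32$.

If $\theta$ is kept, we are done. Otherwise some kept $\theta'$ has $|S_\theta\cap S_{\theta'}|>\alpha^2n_1/16$. On this intersection, $\langle\theta-\theta',x_i\rangle$ lies in an interval of length $8\rho t$. The corresponding slab has Gaussian measure at least $\alpha^2/32$, so
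$$\frac{\alpha^2}{32}\le\frac{8\rho t}{\sqrt{2\pi}\,\|\theta-\theta'\|}.$$
Using $t\le2/\alpha$, we obtain
$$\|\theta'-\theta^\star\|\le\rho+103\rho t/\alpha^2\le256\rho/\alpha^3\le R_h .$$
A union bound over the $H$ rounds completes the proof, since $R_H\le\varepsilon$. ∎

### D.2 Proof of Theorem 9

Call a piece *large* if its mass is at least $\alpha$. There are at most $1/\alpha$ large pieces. Set
$$n'=\lceil C/\alpha^2\rceil,\quad n=dn',\quad B=20\sqrt{nd},\quad s=\frac{QR}{400nk^2},\quad\varepsilon=\frac s{5B}.$$
Run Algorithm 2 with accuracy $\varepsilon$ and $\eta=\alpha/400$. Then draw two fresh batches of $n$ samples.

For each $\theta\in\mathcal L$ and each $i\le n'$ in the first batch, form
$$\ell(x)=y_i+\langle\theta,x-x_i\rangle .$$
Apply one round of ILTS to $\ell$: retain the $\lfloor\alpha n/2\rfloor$ samples of the first batch with the smallest absolute residuals, and fit an affine function to them by least squares. Return the distinct fits that match at least one sample of the second batch exactly.

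**(I) Only true pieces are returned.** An affine function different from every $\ell_j$ agrees with $F$ on a null set. It is therefore rejected almost surely.

**(II) Every large piece is returned.** Each of the following six events fails with probability at most $1/400$.

1. Every large piece has a vector of $\mathcal L$ within $\varepsilon$ of its slope (Theorem 8).
2. Every large piece is active at one of the first $n'$ samples.
3. Every large piece is active on at least $\alpha n/2\ge d+1$ samples of the first batch (Chernoff).
4. Every large piece is active somewhere in the second batch.
5. In the first batch, all $\|x_i\|\le B$ (Markov's inequality for $\sum_i\|x_i\|^2$).
6. In the first batch, $|\ell_j(x_i)-\ell_l(x_i)|\ge s$ for all $i$ and all $j\ne l$. Each of these inequalities fails with probability at most $s/(QR)$.

Assume all six hold, and fix a large piece $j$. Choose $\theta$ from event 1 and $i$ from event 2. On the first batch,
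$$|\ell(x)-\ell_j(x)|=|\langle\theta-\theta_j,x-x_i\rangle|\le2\varepsilon B=2s/5 .$$
Samples of piece $j$ thus have absolute residual at most $2s/5$, and all other samples have absolute residual at least $3s/5$. So only samples of piece $j$ are retained. Almost surely, every $d+1$ points of the batch are affinely independent. The fit is therefore exactly $\ell_j$, and it is accepted by event 4.

**(III) Cost.** Here $H=O(\log(dk/(\alpha Q)))$. Algorithm 2 makes $\alpha^{-O(\log(1/\alpha))}H\log(2H)$ calls to Algorithm 1, each with the MAR cost from Theorem 7. Each test and each final fit uses $d\alpha^{-O(1)}\log(2H)$ samples, and at most $d^3\alpha^{-O(1)}\log^2(2H)$ time. The stated bounds follow. ∎

### D.3 Proof of Corollary 10

Apply Theorem 9 with $\alpha=\varepsilon/k$, and let $\widetilde F$ be the maximum of the returned pieces. Then $\widetilde F=F$ wherever a large piece is active. The other pieces have total mass at most $k\alpha=\varepsilon$. ∎

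## E Proofs in Section A

### E.1 Proof of Lemma 11

The function $\phi(w)=\mathbb Ee^{iwZ}$ is analytic in the upper half-plane, continuous on its closure, and bounded by one. Such a function satisfies the Poisson inequality [22]
$$\log|\phi(iL)|\le\frac1\pi\int_{\mathbb R}\frac{L\,\log|\phi(\lambda)|}{L^2+\lambda^2}\,d\lambda .$$
By Jensen's inequality, the left side is at least $-L\,\mathbb EZ$.

On the right, the integrand is nonpositive and even. The set $\{L\le|\lambda|\le2L\}$ has Poisson weight $\frac2\pi(\arctan2-\frac\pi4)>\frac15$. So the right side is at most $\frac15\log\max_{\lambda\in[L,2L]}|\phi(\lambda)|$. ∎

### E.2 Proof of Lemma 12

Set $j=\lceil\log(2/\beta)\rceil$, $\kappa=\beta^4/400$ and $N=\lceil C\kappa^{-1}9^j(D+1)^{2j}\rceil$. Let $\Phi(x)=(H_a(x))_{|a|\le j}$. Draw $X_1,\dots,X_N$ from $\nu$, and put $\Phi_{il}=\Phi((X_i-X_l)/\sqrt2)$.

**(I) The procedure.** Start with weights $a_{il}=1$ for $i\ne l$, and $a_{ii}=0$. While the largest eigenvalue of $\sum a_{il}\Phi_{il}\Phi_{il}^\top$ exceeds $2N^2/\kappa$, do the following. Take a top unit eigenvector $v$, compute the scores $\sigma_{il}=\langle v,\Phi_{il}\rangle^2$, and update
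$$a_{il}\leftarrow a_{il}(1-\sigma_{il}/\sigma_{\max}).$$
Here $\sigma_{\max}$ is the largest score among pairs of positive weight. Each round sets a weight to zero, so there are at most $N^2$ rounds.

At the end, let $d_i=\sum_la_{il}$. Output $\mu_i=d_i^{-1}\sum_la_{il}X_l$ for $\lceil20/\beta\rceil$ uniformly random indices $i$, skipping those with $d_i=0$.

**(II) A good event.** Couple each $X_i$ with $G_i\sim\mathcal N(\mu,I)$ so that $\Pr[X_i=G_i]\ge\beta$, independently over $i$. Let $I^\star=\{i:X_i=G_i\}$. Each of the following four statements holds with probability at least $0.99$:
$$|I^\star|\ge\beta N/2,\qquad\sum_i(X_i-\mu)(X_i-\mu)^\top\preceq\frac{2N}\beta I,$$
$$\sum_i\Phi(G_i-\mu)\Phi(G_i-\mu)^\top\preceq2N I,\qquad\sum_{i\ne l}\Phi\Big(\frac{G_i-G_l}{\sqrt2}\Big)\Phi\Big(\frac{G_i-G_l}{\sqrt2}\Big)^\top\preceq2N^2I .$$
The first is a Chernoff bound. The others follow from Chebyshev's inequality in Frobenius norm. For the second, use $\mathbb E\|X-\mu\|^4\le D^2\beta^{-2}$. For the last two, each summand has mean $I$, and by (3) each entry of the average has variance at most $4\cdot9^j/N$. Assume all four statements hold.

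**(III) The effect of filtering.** A round removes more than $2N^2/(\kappa\sigma_{\max})$ weight in total, and at most $2N^2/\sigma_{\max}$ from pairs in $I^\star$. The total weight is at most $N^2$. Counting the diagonal as well,
$$\sum_{i,l\in I^\star}(1-a_{il})\le\kappa N^2+N\le2\kappa N^2.\tag{7}$$
For a unit vector $u$, the polynomial $\langle x,u\rangle^j$ has squared Gaussian norm at most $(2j)^j$. The stopping rule and the good event therefore give
$$\sum_{i,l}a_{il}\langle X_i-X_l,u\rangle^{2j}\le\frac{2N^2}\kappa(4j)^j,\qquad\sum_{i\in I^\star}\langle X_i-\mu,u\rangle^{2j}\le2N(2j)^j.\tag{8}$$

**(IV) Many of the $\mu_i$ are accurate.** Call $l$ *weak* if $D_l:=\sum_{i\in I^\star}a_{il}<\kappa N$. The total weight between $I^\star$ and weak indices is at most $\kappa N^2$. By (7) and Markov's inequality, at least half of the $i\in I^\star$ satisfy
$$\sum_{l\text{ weak}}a_{il}+\sum_{l\in I^\star}(1-a_{il})\le12\kappa N/\beta .$$
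Fix such an $i$. Then $d_i\ge\beta N/4$. Fix also a unit vector $u$.

By Cauchy–Schwarz, the weak indices contribute to $|\langle\mu_i-\mu,u\rangle|$ at most
$$d_i^{-1}\sqrt{(12\kappa N/\beta)(2N/\beta)}\le1 .$$

For $l$ not weak and $i'\in I^\star$, put
$$\pi(i',l)=\frac{a_{il}}{d_i}\cdot\frac{a_{i'l}}{D_l}\le\frac{4a_{i'l}}{\beta\kappa N^2}.$$
These numbers sum to at most one, and their sum over $i'$ is $a_{il}/d_i$. By Hölder's inequality and (8), the indices that are not weak contribute at most
$$\sum_{i',l}\pi(i',l)\big(|\langle X_l-X_{i'},u\rangle|+|\langle X_{i'}-\mu,u\rangle|\big)\le\Big(\frac8{\beta\kappa^2}\Big)^{\frac1{2j}}\sqrt{4j}+\Big(\frac8{\beta\kappa}\Big)^{\frac1{2j}}\sqrt{2j}.$$
The right side is $O(\sqrt j)$ by the choice of $j$.

Since $u$ was arbitrary, $\|\mu_i-\mu\|=O(\sqrt j)$ for at least $\beta N/4$ indices $i$. The random choices miss all of them with probability at most $e^{-5}<0.01$. ∎

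## F Proof in Section B

### F.1 Proof of Proposition 13

Let $\varphi$ be the standard normal density. Put $m=\lfloor c'\log(1/\alpha)\rfloor$, $a=\sqrt m$ and $T=C'a$. We choose $C'$ large, then $c'$ small, and then $\alpha_0$ so that $m\ge1$.

**(I) Matching moments below a threshold.** For $s\in[T,T+1]$, define the signed measure
$$\sigma_s(dz)=\big(\mathbf 1\{z>T\}-\zeta^{-1}\mathbf 1\{s-\zeta\le z\le s\}\big)\varphi(z)\,dz .$$
Let $P_l$ be the Legendre polynomials, and set
$$h_s(z)=\frac{\mathbf 1\{|z|\le a\}}{\varphi(z)}\sum_{l=0}^m\frac{2l+1}{2a}\,P_l(z/a)\int P_l(z'/a)\,\sigma_s(dz').$$
By orthogonality, $\int p\,h_s\varphi=\int p\,d\sigma_s$ for every polynomial $p$ of degree at most $m$.

For $z\ge T-1$ we have $|P_l(z/a)|\le(2z/a)^m\le e^{z^2/8}$. Each integral in $h_s$ is therefore at most $e^{-T^2/4}$ in absolute value. As $|P_l|\le1$ on $[-1,1]$,
$$|h_s|\le\sqrt{2\pi}\,(m+1)^2e^{m/2-T^2/4}\le1 .$$
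It follows that
$$A_s(z)=\mathbf 1\{z\le T\}+h_s(z)+\zeta^{-1}\mathbf 1\{s-\zeta\le z\le s\}$$
is a probability density relative to $\varphi$. It vanishes for $z>s$ and matches the first $m$ Gaussian moments.

**(II) The instances.** For a unit vector $v$, let $z=\langle v,x\rangle$. Given $x$, let $y$ have density $A_s(z)/3$ at $s\in[T,T+1]$, and let $y=+\infty$ with the remaining probability. This is possible because $\int_T^{T+1}A_s(z)\,ds\le3$. Call the joint law $\mathbb P_v$.

We always have $y\ge z$, and $\Pr[y\le z+\zeta]\ge\varphi(T+1)/3\ge\alpha$. So $\langle v,x\rangle$ is an $(\alpha,\zeta)$-floor.

Let $\mathbb P_0$ be the product of the marginals of $x$ and $y$, which does not depend on $v$. The likelihood ratio is $L_v=A_y(\langle v,x\rangle)$, where $A_\infty=\frac32(1-\frac13\int A_s\,ds)$. For every $y$, the Hermite coefficients of $A_y$ of orders $1,\dots,m$ vanish. All its coefficients are at most $3$ in absolute value, because $|H_l|\varphi\le1$ by Cramér's inequality. Hence, whenever $|\langle v,v'\rangle|\le d^{-1/4}\le1/2$,
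$$|\mathbb E_0(L_v-1)(L_{v'}-1)|\le9\sum_{l>m}d^{-l/4}\le18d^{-(m+1)/4},\qquad\mathbb E_0(L_v-1)^2\le3/\zeta .$$

**(III) Counting queries.** Random selection gives a set $\mathcal V$ of $e^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Let $\tau=6d^{-(m+1)/8}$.

For a query $\psi$, let $\mathcal A$ be the set of $v\in\mathcal V$ with $\mathbb E_v\psi-\mathbb E_0\psi>\tau$. By Cauchy–Schwarz,
$$\tau^2|\mathcal A|^2\le\mathbb E_0\Big(\sum_{v\in\mathcal A}(L_v-1)\Big)^2\le\frac{3|\mathcal A|}\zeta+\frac{\tau^2|\mathcal A|^2}2 .$$
So $|\mathcal A|\le6/(\zeta\tau^2)=e^{o(\sqrt d)}$. The same bound holds for $-\psi$.

Suppose the tolerance is at least $\tau$, and let the oracle answer $\mathbb E_0\psi$ whenever that answer is valid. Fix the algorithm's randomness. With fewer than $e^{c\sqrt d}$ queries, it sees the same answers for all but $e^{c\sqrt d+o(\sqrt d)}$ members of $\mathcal V$. Each output vector is within $1/2$ of at most one member. For small $c$, the algorithm therefore succeeds on an $o(1)$ fraction of $\mathcal V$. Averaging over its randomness gives a contradiction. Finally, $\tau\le d^{-c\log(1/\alpha)}$ for small $c$ and large $d$. ∎
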